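# The integrality gap of stable multi-sets with random bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stable multi-sets are the integer solutions of a system $0\le x_v\le\alpha_v$, $x_v+x_w\le\beta_{vw}$ on a graph. They generalize stable sets, and yet Koster and Zymolka observed that instances with random bounds are almost solved by linear programming and cycle inequalities. We prove results of this kind for independent geometric noise of scale $K$ on the edge bounds.

On every graph with $n$ vertices and unit weights, the cycle inequalities yield the integer optimum with probability at least $1-256n/K^2$. The threshold $\sqrt n$ for $K$ is best possible. For arbitrary weights, the probability is at least $1-n/K$.

We then fix $K$ and consider $d$-regular graphs with $d\to\infty$, unit weights, and a common large edge bound $b$ before the perturbation. The expected integrality gap per vertex is at most $O(K^{7/2}e^{-\pi^2K})+o(1)$. For large $K$, it tends to zero whenever $K\ln d-b$ lies, modulo 2, in an explicit interval of length almost 1. In the opposite interval, complete graphs keep a gap of $\Omega(K^{-1/2}e^{-\pi^2K})$ per vertex, even with all cycle inequalities. Thus the constant $\pi^2$ is exact, and the parity of $b$ decides whether a linear gap occurs.

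*Keywords:* stable multi-sets, cycle inequalities, integrality gap, smoothed analysis

---

Stable multi-sets were introduced by Koster and Zymolka [18] as a general integer counterpart of stable sets. In [19], these authors put random bounds on the complements of the DIMACS clique graphs. On all 66 instances, the linear relaxation came within 3% of the best known integer value. In 37 of the 55 instances with a gap, the cycle inequalities closed it completely. For stable sets, in contrast, the linear relaxation has value at least $n/2$ whatever the stability number is. The known sufficient condition for exactness, the absence of a bad $K_4$ subdivision [14], does not apply to dense graphs of this kind. In this paper, we show that randomness of the bounds alone has such an effect, and we determine its size.

Section 1 presents the model and the results and relates them to earlier work. After preliminaries in Section 2, we treat arbitrary graphs in Section 3. Section 4 contains the exponential bound for regular graphs, and Section 5 the role of parity and the matching lower bound. Section 6 lists what remains open.

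## 1 Stable multi-sets with random bounds

An instance consists of a simple graph $G=(V,E)$ with $n$ vertices, weights $c_v>0$, and integer bounds $\alpha_v\ge0$ and $\beta_{vw}$. Its linear relaxation is
$$T_{LP}=\{x\in\mathbb R^V \mid 0\le x_v\le\alpha_v\ \forall v\in V,\ \ x_v+x_w\le\beta_{vw}\ \forall vw\in E\}.$$
The *cycle inequality* of a cycle $C$ reads $\sum_{v\in C}x_v\le\lfloor\frac12\beta(C)\rfloor$, where $\beta(C)$ is the sum of its edge bounds. These inequalities can be separated in polynomial time [19]. We write $z_{LP}\ge z_{cyc}\ge z_{IP}$ for the maximum of $c^Tx$ over $T_{LP}$, over $T_{LP}$ with all cycle inequalities, and over the integer points of $T_{LP}$.

### 1.1 Model and results

Let $K\ge1$ and $q=e^{-1/K}$. We call an integer random variable $\beta$ *$K$-smooth* if
$$\mathbb P(\beta=k-1)\ge q\,\mathbb P(\beta=k)\qquad\text{for all }k\in\mathbb Z .$$
The main example is $\beta=b-Z$, where $b$ is any integer and $Z$ is *geometric*, i.e., $\mathbb P(Z\ge k)=q^k$ for $k\in\mathbb N_0$. Two-sided geometric noise is $K$-smooth as well. If some edge bound is negative, then $T_{LP}$ is empty and we count all gaps as zero. Two questions arise:

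(i) How much noise is needed until the cycle inequalities solve the problem?

(ii) How much of the gap survives noise of constant size?

The answer to the first question involves neither the degrees nor the structure of the graph:

**Theorem 1.1** *Let $G$, $\alpha$, and $c$ be arbitrary, and let the edge bounds be independent and $K$-smooth.*

*(i) With probability at least $1-n/K$, we have $z_{cyc}=z_{IP}$.*

*(ii) If $c=\mathbb 1$, this holds with probability at least $1-256n/K^2$, and $\mathbb E[z_{cyc}-z_{IP}]\le256n/K^2$.*

*With the same probabilities, a polynomial time algorithm solves the instance.*

Example 3.2 shows that the order $n/K^2$ cannot be improved.

For the second question, we use the *uniform model*. Here $G$ is $d$-regular, $c=\mathbb 1$, $b\ge6K\ln n$ is an integer, and
$$\alpha_v=\lceil b/2\rceil,\qquad\beta_e=b-Z_e$$
with independent geometric $Z_e$. For odd $b$ and without noise, this is a translate of the stable set problem on $G$, whose gap can be as large as $n/2-1$. We fix $K$ and let $d\to\infty$. All terms $o(\cdot)$ are uniform in $G$ and $b$, and "whp" means with probability tending to 1. We set
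$$\gamma=|\Gamma(1+2\pi iK)|=\Big(\frac{2\pi^2K}{\sinh 2\pi^2K}\Big)^{1/2},$$
which is asymptotic to $2\pi\sqrt K\,e^{-\pi^2K}$ for large $K$, and
$$\sigma=\sin\big(\pi(K\ln d-b)+\chi\big),\qquad \chi=\pi K\ln\big(K(e^{1/K}-1)\big)-\arg\Gamma(1+2\pi iK).$$

**Theorem 1.2** *There are absolute constants $C$ and $K_0$ such that the uniform model on every $d$-regular graph satisfies:*

*(i) $\mathbb E[z_{LP}-z_{IP}]\le(CK^3\gamma+o(1))\,n$.*

*(ii) If $K\ge K_0$ and $\sigma\le-1/K$, then $\mathbb E[z_{LP}-z_{IP}]=o(n)$.*

For the other sign of $\sigma$, a gap of almost this size does occur:

**Theorem 1.3** *Let $K\ge K_0$ and $\sigma\ge1/K$. In the uniform model on the complete graph, whp*
$$z_{LP}-z_{IP}\ \ge\ z_{cyc}-z_{IP}\ \ge\ \tfrac12\sigma\gamma\, n .$$

Replacing $b$ by $b+1$ changes the sign of $\sigma$. So, on a complete graph with $|\sigma|\ge 1/K$, one parity of $b$ gives a sublinear gap and the other a linear one, however large the fixed $K$ is. The two parities exchange roles each time $d$ grows by the factor $e^{1/K}$.

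### 1.2 Relations to earlier work

Gomory [15] showed that an integer program reduces to its group relaxation if the right hand side is far from degenerate. Theorem 1.1 is a quantitative result in this spirit. The smoothed analysis of Beier, Röglin, and Vöcking [5, 24] perturbs coefficients of the objective or of constraints, and it gives polynomial bounds for problems with pseudo-polynomial algorithms. Our problem is strongly $\mathcal{NP}$-hard, and we perturb only right hand sides, with noise measured in absolute terms. Small gaps of random integer programs are also known when the number of constraints is fixed [9].

Section 3 uses a second order version of the isolation argument [22]. Its shifting step is familiar from differential privacy [8].

Sections 4 and 5 use the recursion for weighted matchings on a Poisson tree due to Aldous [1, 2]. Gamarnik, Nowicki, and Swirszcz [12] found that this recursion is one-dimensional for exponential weights, and Wästlund [26] obtained uniqueness of its solution by allowing unmatched vertices. These works concern continuous weights, where integrality of the dual solution is not an issue. For unweighted random graphs, Karp and Sipser [16] found a single transition at average degree $e$. Theorems 1.2 and 1.3 exhibit an infinite sequence of related transitions. The oscillating sums behind them are of the type studied in [11].

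## 2 Definitions and preliminaries

We write $\delta(v)$ for the set of edges at $v$, $t^+=\max\{t,0\}$, and $y(F)=\sum_{e\in F}y_e$. The matching number and the stability number of a graph $H$ are $\nu(H)$ and $\operatorname{stab}(H)$. For standard polyhedral facts, we refer to [25]. The dual of the linear relaxation is
$$\min\{\beta^Ty+\alpha^Tr \mid y(\delta(v))+r_v\ge c_v\ \forall v\in V,\ \ y,r\ge0\}.\tag{1}$$

An *odd $K_4$* is a subdivision of $K_4$ in which all four triangles have become odd cycles. Its four vertices of degree 3 are its *branch vertices*. By Gerards and Schrijver [13], the stable set polytope of a graph without an odd $K_4$ is described by the bounds, the edge inequalities, and the odd cycle inequalities.

The reduction to stable sets in the next lemma is a form of persistency, cf. [23, 10, 17]. We include a proof because we also need its dual part.

**Lemma 2.1** *Let $T_{LP}\ne\emptyset$. In polynomial time one finds a half integer optimum $x^*$ with the following properties. Let $U$ be the set of its fractional coordinates, and let $H$ be the graph of the tight edges within $U$.*

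*(i) The polytope $Y=\{y\in\mathbb R_+^{E(H)}\mid y(\delta(v))=c_v\ \forall v\in U\}$ contains a positive vector. An optimum of (1) stays optimal if its entries on $E(H)$ are replaced by any element of $Y$. If $c=\mathbb 1$, all degrees in $H$ are at least 2.*

*(ii) We have $z_{LP}-z_{IP}\le c(U)/2$ and $z_{cyc}-z_{IP}\le c(B)$, where $B$ is the set of all branch vertices of odd $K_4$'s in $H$.*

**Proof.** Start with an optimal extreme point $x^*$, which is half integer [19]. Let $P$ be the edge relaxation of the stable set polytope of $H$. Edges leaving $U$ have slack at least $\frac12$, and non-tight edges within $U$ have slack at least 1. Hence $\lfloor x^*\rfloor+\xi\in T_{LP}$ for all $\xi\in P$, and $\frac12\mathbb 1$ maximizes $c$ over $P$. If $P$ has another optimal extreme point $\xi$, we replace $x^*$ by $\lfloor x^*\rfloor+\xi$. This shrinks $U$, so eventually $\frac12\mathbb 1$ is the unique optimum over $P$.

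Strict complementary slackness now gives a positive vector in $Y$. In an optimum of (1), each $v\in U$ has $r_v=0$, satisfies its constraint with equality, and meets positive entries only on $E(H)$. So the replacement preserves feasibility and complementary slackness. If $c=\mathbb 1$, a vertex of degree 1 would lie on an isolated edge of $H$, contrary to uniqueness. This proves (i).

The point $\lfloor x^*\rfloor$ gives the first bound in (ii). For the second, let $x\in T_{LP}$ satisfy the cycle inequalities. Then $\xi=x-\lfloor x^*\rfloor$ satisfies the edge and odd cycle inequalities of $H$. Let $\bar\xi$ arise by truncating the entries of $\xi$ on $U$ to $[0,1]$. On each edge of $H$,
$$0\le1-\bar\xi_v-\bar\xi_w\le1-\xi_v-\xi_w .$$
An odd cycle with a truncated entry contains a vertex with $\bar\xi_v=0$, so its inequality follows from the edge inequalities. Thus $\bar\xi$ satisfies all odd cycle inequalities. For $y\in Y$, duality yields
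$$z_{LP}-c^Tx\ \ge\sum_{vw\in E(H)}y_{vw}(1-\bar\xi_v-\bar\xi_w)=\tfrac12c(U)-c^T\bar\xi,$$
i.e., $c^Tx\le c^T\lfloor x^*\rfloor+c^T\bar\xi$. As $H-B$ has no odd $K_4$, it has a stable set of weight at least $c^T\bar\xi-c(B)$. We add this set to $\lfloor x^*\rfloor$. ■

If $B=\emptyset$, this stable set can be found in polynomial time, and the instance is solved. The lemma and its proof remain valid if the constraints $x\ge0$ are omitted, in which case (1) has equality constraints.

## 3 Results for arbitrary graphs

In this section, we prove Theorem 1.1. By Lemma 2.1, an odd $K_4$ in $H$ forces ties in the dual, and we bound the probability of such ties. Let $\rho=q^{-1}-1\le2/K$.

### 3.1 Arbitrary weights

**Proof of Theorem 1.1(i).** Let $D$ be the polytope of all $(y,r)\ge0$ with $c_v\le y(\delta(v))+r_v\le n\max_wc_w$ for all $v$. For any $\beta\in\mathbb Z^E$, minimize $\beta^Ty+\alpha^Tr$ over $D$. Call an edge *used* if it is positive in some optimum, and *forced* if it is positive in all optima.

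An extreme point of $D$ has at most $n$ positive entries, so at most $n$ edges are forced. If $e$ is used, it becomes forced when $\beta_e$ is lowered by 1. By smoothness, $\mathbb P(e\text{ used})\le q^{-1}\mathbb P(e\text{ forced})$. So the expected number of used edges that are not forced is at most $\rho n$.

If $T_{LP}\neq\emptyset$, then $D$ contains an optimum of (1), since all entries can be capped at $\max_w c_w$. If $H$ contains an odd $K_4$, this subgraph has two more edges than vertices, and so $\dim Y\ge2$. An extreme point of $Y$ then has at least two zero entries. These edges are used but not forced. Hence $\mathbb P(B\ne\emptyset)\le\rho n/2\le n/K$. ■

### 3.2 Unit weights

For unit weights, a branch vertex sees two independent ties at once. Fix $v\in V$, and let $D_v$ be the set of feasible solutions of (1) with all entries at most 1 and with equality at $v$. The matrix of (1) has at most two ones per column, so the extreme points of $D_v$ are half integer. Each of them is positive on at most two edges at $v$.

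**Lemma 3.1** *Let $F$ be the face of $D_v$ minimizing $\beta^Ty+\alpha^Tr$. The probability that, for some $e,f\in\delta(v)$, the projection of $F$ to $(y_e,y_f)$ is two-dimensional is at most $64\rho^2$.*

**Proof.** Let $A_{ef}$ be this event for a given pair, and fix all bounds except $\beta_e$ and $\beta_f$. The minimum of the other cost terms is a convex function of $(y_e,y_f)$. If $A_{ef}$ holds for $(\beta_e,\beta_f)=p$, this function has gradient $-p$ on the projection of $F$. Different values of $p$ therefore give polygons with disjoint interiors. These have half integer vertices, hence area at least $\frac18$, and they lie in a triangle of area $\frac12$. So there are at most four such values $p$.

Let $R_{ef}$ be the event that $\beta_e<p_e$ and $\beta_f<p_f$ for one of them. Smoothness gives $\mathbb P(\beta_e=k)\le\rho\,\mathbb P(\beta_e<k)$, and therefore
$$\mathbb P(A_{ef})\le4\rho^2\,\mathbb P(R_{ef}).$$
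It remains to show that, for each $\beta$, at most 16 of the events $R_{ef}$ occur.

Choose an extreme point $y^*$ of $F$. For $e\in\delta(v)$ and $j\in\{0,\frac12\}$, choose an optimal extreme point $y^{e,j}$ of the slice $D_v\cap\{y_e=j\}$, if the slice is non-empty. This point is a convex combination of two extreme points of $D_v$, so it is positive on at most four edges at $v$.

Suppose $R_{ef}$ holds with the value $p$. For $p$, some optimum has $y_e+y_f>0$. After both bounds are lowered, every optimum has this property. By symmetry, let $y^*_e>0$. The polygon of $p$ has a vertex $(j,t)$ with $t>0$, and then $j\in\{0,\frac12\}$. So, for $p$, the slice $y_e=j$ has an optimum with $y_f>0$. Since $\beta_f<p_f$, we get $y^{e,j}_f>0$. There are at most two choices for $e$, two for $j$, and four for $f$. ■

**Proof of Theorem 1.1(ii).** Let $v$ be a branch vertex of an odd $K_4$ in $H$, and let $e,f$ be two of its three edges there. The vertex-edge incidence matrix of this odd $K_4$ has a kernel of dimension 2. A kernel vector that vanishes on $e$ and $f$ vanishes on the three paths at $v$, and then on the remaining odd cycle. So the kernel projects onto the whole plane of $(y_e,y_f)$.

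By Lemma 2.1(i), the event of Lemma 3.1 holds at $v$. Hence $\mathbb E|B|\le64\rho^2n\le256n/K^2$, and Lemma 2.1(ii) gives all claims. ■

The exponent 2 is best possible:

**Example 3.2** Take the uniform model on $n/4$ disjoint copies of $K_4$, and let $j\in\{0,1\}$ make $b-j$ odd. Consider in one copy the outcomes $Z_{vw}=j+k_v+k_w$ with integers $0\le k_v\le K$. There are at least $K^4$ of them, each of probability $\Omega(K^{-6})$. For such an outcome, the edge inequalities are an integer translate of those for stable sets in $K_4$, so the copy contributes $\frac13$ to $z_{cyc}-z_{IP}$. Thus $\mathbb E[z_{cyc}-z_{IP}]=\Omega(n/K^2)$. For $K=o(\sqrt n)$, the probability of $z_{cyc}=z_{IP}$ tends to zero.

## 4 Results for regular graphs

From now on we work in the uniform model. The gap never exceeds $n/2$, so we may assume that $K$ is larger than a suitable absolute constant. The letter $C$ denotes absolute constants.

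### 4.1 Covers and their local limit

Choose $h\in\frac12\mathbb Z$ such that $\lambda:=dq^{b-2h}\in[1,q^{-2})$. There are two choices, one integer and one not. Substitute
$$u_v=h-x_v,\qquad W_e=2h-\beta_e,\qquad \ell=\lceil b/2\rceil-h=\tfrac K2\ln d+O(1).$$
The *weights* $W_e$ are independent integers with
$$\mathbb P(W_e\ge t)=\min\{1,\lambda q^t/d\}.$$
A *cover* is a vector $u\ge-\ell$ with $u_v+u_w\ge W_{vw}$ for all edges. Let $\tau_{LP}$ be the minimum of $u(V)$ over all covers, and $\tau_{IP}$ the minimum over the covers in $(h+\mathbb Z)^V$.

With probability at least $1-1/n$, all $\beta_e$ are at least $\lceil b/2\rceil$. Then negative entries of $x$ can be raised to zero, and so $z_{LP}=nh-\tau_{LP}$ and $z_{IP}=nh-\tau_{IP}$. As all gaps lie in $[0,n/2]$, the exceptional event can be ignored. Passing to subsequences, we may assume that $\lambda$ converges.

In the *Poisson tree* $\mathbb T$, every vertex has, for each $t\in\mathbb Z$, a Poisson number of children with mean $\lambda(1-q)q^t$, joined to it by edges of weight $t$. The vertices of $\mathbb T$ and of $G$ carry independent uniform marks, which supply all auxiliary randomness. Seen from an edge, the two sides of $\mathbb T$ are independent copies of $\mathbb T$; in particular, $\mathbb T$ is involution invariant [2].

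A *local rule* is an isomorphism invariant function of the marked ball of some radius $R$ in the subgraph of edges of weight at least $-R$. Measurable functions of $\mathbb T$ are limits in probability of local rules, and integrable ones are limits in $L^1$. For a bounded local rule $f$ and distinct $v,w\in V$,
$$\mathbb Ef(v)=\mathbb E_{\mathbb T}f+O(1/d),\qquad\operatorname{Cov}(f(v),f(w))=O(1/d).\tag{2}$$
To see this, explore the two balls. In each step, a given vertex is reached with probability $O(1/d)$, and the binomial offspring law is within $O(1/d)$ of the Poisson law. The ball sizes have bounded second moments. So the balls can be coupled with two independent trees up to an event of probability $O(1/d)$. In (2), the tree has the current value of $\lambda$; elsewhere we use the limit, at an error $o(1)$.

A *fractional matching* is a pair $(y,r)\ge0$ with $y(\delta(v))+r_v=1$ for all $v$. Since $\ell\to\infty$, even a small remainder $r$ could make it useless as a dual solution. For local rules, this does not happen:

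**Lemma 4.1** *Let the fractional matching $(y,r)$ be given by a fixed local rule, with $y$ supported on edges of bounded weight and $\mathbb E_{\mathbb T}r\le\zeta\le\frac14$. Then*
$$\mathbb E\tau_{LP}\ge\mathbb E\,W^Ty-\big(CK\zeta\ln(1/\zeta)+o(1)\big)n .$$

**Proof.** Let $u$ be the lexicographically smallest optimal cover. For $t\in\mathbb N_0$, put $E_t=\{vw\in E\mid u_v+u_w<-t\}$. We first show, by a sampling argument in the style of Clarkson [7], that
$$\mathbb E|E_t|\le ndq^t.\tag{3}$$
If $\lambda q^{-t}\ge d$, then $E_t$ is empty. Otherwise, let $u^e$ be defined like $u$, but without the constraint of $e=vw$. At most $n$ edges $e$ are violated by their own $u^e$, because $u$ is determined by $n$ constraints. Since $u^e$ is independent of $W_e$,
$$\sum_{e=vw}\mathbb P(u^e_v+u^e_w<-t)\cdot\lambda q^{-t}/d\le n .$$
Either $u^e=u$ or $u^e$ violates $e$, so $u^e_v+u^e_w\le u_v+u_w$. This proves (3).

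Multiplying $y$ by a constant slightly below 1, we may assume that $\bar r=\mathbb E_{\mathbb T}r$ is bounded away from zero. Let $m_v$ be the average of $r$ over the neighbors of $v$. By (2), $\mathbb E|m_v-\bar r|=O(d^{-1/2})$. For each edge, set
$$p_{vw}=\frac{r_vr_w}{d\max\{\bar r,m_v,m_w\}}\le\frac1{d\bar r}.$$
Then $p(\delta(v))\le r_v$, and the differences have expected sum $O(nd^{-1/2})$. Using $u\ge-\ell$, we get
$$u(V)\ge W^Ty+r^Tu\ge W^Ty-\sum_{t\ge0}p(E_t)-\ell\sum_v\big(r_v-p(\delta(v))\big).$$
The last term has expectation $o(n)$. By (3), $\mathbb Ep(E_t)\le n\min\{\bar r,q^t/\bar r\}$ for large $d$. The sum of these bounds is at most $CK\bar r\ln(1/\bar r)\,n$. ■

Given integer *floors* $L_v$, let $\tau^L_{LP}$ and $\tau^L_{IP}$ be the real and the integer optimum when $u\ge-\ell$ is replaced by $u\ge L$. By duality, $\tau^L_{LP}$ is the maximum of $W^Ty+L^Tr$ over all fractional matchings. For $a>0$, let $\mathcal G(a)$ be the law on $\mathbb Z$ with
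$$\mathbb P(X<t)=\exp(-aq^t).$$

**Lemma 4.2** *Let the floors be equal to a constant, or independent with law $\mathcal G(\varepsilon)$. For each $\eta>0$, there is a local rule which, on every regular graph, gives a fractional matching with $y$ supported on edges of bounded weight and $\mathbb E[W^Ty+L^Tr]\ge\mathbb E\tau^L_{LP}-\eta n$.*

**Proof.** Up to the constant $L(V)$, we maximize $\sum_{vw}(W_{vw}-L_v-L_w)y_{vw}$. Only edges of positive reduced weight matter. Their total reduced weight at a vertex has a bounded second moment, since $q^{L_v}$ has finite moments. Delete the edges for which $|W_{vw}|$, $|L_v|$, or $|L_w|$ exceeds $R$, and then the edges at vertices of remaining degree above $R$. For large $R$, this loses at most $\eta n/2$ in expectation.

What remains is a packing program with bounded degrees and bounded positive integer weights. By Kuhn, Moscibroda, and Wattenhofer [20], such a program is solved within any fixed relative error by an algorithm that inspects neighborhoods of bounded radius. ■

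### 4.2 The message recursion

Suppose the children of a vertex of $\mathbb T$ send integer *messages*, independent copies of $X$ that do not depend on the weights of their edges. The *offer* of a child is the edge weight minus the message. The offers form a Poisson process, and the expected number of offers of size at least $t$ is $aq^t$, where $a=\lambda\mathbb Eq^X$. So the largest offer has law $\mathcal G(a)$.

If $X$ itself has law $\mathcal G(a)$, summation by parts gives
$$\lambda\mathbb Eq^X=S(a):=\lambda(q^{-1}-1)\sum_{t\in\mathbb Z}q^te^{-aq^t}=\frac{\kappa\,\psi(a)}a,\tag{4}$$
where
$$\kappa=\lambda K(q^{-1}-1)\in[1,2],\qquad\psi(a)=\frac1K\sum_{t\in\mathbb Z}aq^te^{-aq^t}.$$
Note that $S$ is decreasing and $\psi(qa)=\psi(a)$. Poisson summation yields
$$\psi(a)=\sum_{k\in\mathbb Z}\Gamma(1-2\pi ikK)\,a^{2\pi ikK}.$$
Since $|\Gamma(1+it)|^2=\pi t/\sinh\pi t$ and $(\sinh t)/t$ is log-convex, the $k$-th coefficient has modulus at most $\gamma^{|k|}$. Hence
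$$\psi(a)=1+2\gamma\cos\vartheta(a)+O(\gamma^2),\qquad\vartheta(a):=2\pi K\ln a-\arg\Gamma(1+2\pi iK).\tag{5}$$
The error bound also holds for the first two derivatives with respect to $\vartheta$. In particular, $\frac12\le\psi\le2$ and $|a\psi'(a)|\le13K\gamma$.

Thus $S$ is exponentially close to the involution $a\mapsto\kappa/a$. We show next that exponentially weak random floors remove its 2-cycles, and with them the gap.

### 4.3 Random floors

On $G$ or on $\mathbb T$, define messages on the directed edges by $Y^0_{v\to w}=L_v$ and
$$Y^{i+1}_{v\to w}=\max\Big\{L_v,\ \max_{w'\ne w}\big(W_{vw'}-Y^i_{w'\to v}\big)\Big\},\tag{6}$$
where $w'$ runs over the neighbors of $v$. Let $Y^{i+1}_v$ be the same maximum with no neighbor excluded.

**Lemma 4.3** *Let the floors be independent with law $\mathcal G(\varepsilon)$, where $30K\gamma\le\varepsilon\le60K\gamma$.*

*(i) On $\mathbb T$, the messages converge almost surely to a fixed point of (6). Its law is $\mathcal G(a_\varepsilon)$ with $a_\varepsilon^2=\kappa+O(K\gamma)$.*

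*(ii) On $G$, we have $\mathbb E[\tau^L_{IP}-\tau^L_{LP}]=o(n)$, and optimal fractional matchings satisfy $\mathbb E\,r(V)\le(C\varepsilon+o(1))n$.*

**Proof.** The recursion reverses order. So the even iterates increase, the odd iterates decrease, and the former stay below the latter. On $\mathbb T$, their laws are $\mathcal G(a_i)$ with $a_0=\varepsilon$ and $a_{i+1}=\varepsilon+S(a_i)$. By (4), the two limits $a\le a'$ satisfy
$$aa'=\varepsilon a+\kappa\psi(a)=\varepsilon a'+\kappa\psi(a').$$
In particular, $aa'\ge\kappa/2$. Using $a'-a\ge\sqrt{aa'}\ln(a'/a)$, we obtain
$$\varepsilon\sqrt{\kappa/2}\,\ln(a'/a)\le\varepsilon(a'-a)=\kappa\big(\psi(a)-\psi(a')\big)\le13\kappa K\gamma\ln(a'/a).$$
This forces $a=a'=:a_\varepsilon$. The two limits of the messages are ordered and have the same law, so they coincide. Only the edges with $W_{vw}>L_v+L_w$ affect (6), and each vertex has finitely many of them. This proves (i).

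On $G$, the expected number of paths of a given length that start at $v$ and consist of such edges is bounded. The contribution of paths with a weight below $-R$ tends to zero as $R\to\infty$, uniformly in $d$. So, for fixed $i$, the probabilities below converge to their values on $\mathbb T$ by (2).

Let $u$ and $(y,r)$ be optimal for $\tau^L_{LP}$. We claim that
$$y_{vw}>0\ \Rightarrow\ Y^{2i}_{v\to w}\le u_v,\qquad\qquad y_{vw}<1\ \Rightarrow\ Y^{2i+1}_{v\to w}\ge u_v.\tag{7}$$
The first implication holds for $i=0$, and we proceed by induction. Let $y_{vw}<1$. Then either $r_v>0$ and $u_v=L_v$, or another edge $vw'$ has $y_{vw'}>0$. That edge is tight, so its offer is at least $W_{vw'}-u_{w'}=u_v$. Now let $y_{vw}>0$. Then all other edges at $v$ have $y_{vw'}<1$, so their offers are at most $W_{vw'}-u_{w'}\le u_v$. This proves (7).

Choose $u$ and $y$ as in Lemma 2.1, with $y$ positive on $H$. At a vertex $v\in U$, all edges have $y<1$. By (7), $Y^{2i}_v\le u_v\le Y^{2i+1}_v$ for $i\ge1$. As $u_v\notin\mathbb Z$, these two messages differ. By (i), the limiting probability of this event tends to zero as $i\to\infty$. Hence $\mathbb E|U|=o(n)$, which bounds the gap.

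Finally, let $r_v>0$. Then $u_v=L_v$ and all edges at $v$ have $y<1$. By (7), all offers $W_{vw}-Y^{2i+1}_{w\to v}$ are at most $L_v$. In the limit, the largest offer $X$ has law $\mathcal G(a_\varepsilon-\varepsilon)$ and is independent of $L_v$. We have $\mathbb P(L_v\ge X)\le\varepsilon\,\mathbb Eq^X\le C\varepsilon$. ■

**Proof of Theorem 1.2(i).** Take $h$ integer and $\varepsilon=30K\gamma$. Let the floors have law $\mathcal G(\varepsilon)$, and let $(y,r)$ be given by Lemma 4.2 with $\eta=\varepsilon$. The floors $L+1$ have law $\mathcal G(\varepsilon/q)$. If $(y',r')$ is optimal for them, then
$$W^Ty+L^Tr+r(V)\le\tau^{L+1}_{LP}\le\tau^L_{LP}+r'(V).$$
By Lemma 4.3, $\mathbb E\,r(V)\le C\varepsilon n$ for large $d$. Moreover, $\mathbb E\,L^Tr\le n\,\mathbb EL_v^+\le\varepsilon Kn$. So Lemma 4.1 gives
$$\mathbb E\tau_{LP}\ge\mathbb E\tau^L_{LP}-\big(CK\varepsilon\ln(1/\varepsilon)+o(1)\big)n.$$
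On the other hand, $\tau_{IP}\le\tau^L_{IP}+\sum_v(-\ell-L_v)^+$, and hence $\mathbb E\tau_{IP}\le\mathbb E\tau^L_{LP}+o(n)$. Since $\ln(1/\varepsilon)=O(K)$, the claim follows. ■

## 5 The role of parity

By the definitions, $\sin\vartheta(\sqrt\kappa)=(-1)^{2h}\sigma$. Throughout this section, we assume
$$\sigma_0:=-\sin\vartheta(\sqrt\kappa)\ge1/K.\tag{8}$$
For $\sigma\le-1/K$, this holds with the integer choice of $h$. For $\sigma\ge1/K$, it holds with the other choice. We show that under (8) integer covers are asymptotically optimal, whereas on complete graphs the covers in $(\frac12+\mathbb Z)^V$ are not.

### 5.1 A fixed point without floors

**Lemma 5.1** *The fixed point $a$ of $S$ satisfies $|S'(a)|<1$ and $\vartheta(a)=\vartheta(\sqrt\kappa)+O(K\gamma)$. On $\mathbb T$, there are integer messages with law $\mathcal G(a)$ such that*
$$X_{v\to w}=\max_{w'\ne w}\big(W_{vw'}-X_{w'\to v}\big).\tag{9}$$
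*Each $X_{v\to w}$ is the same measurable function of the side of $vw$ that contains $v$.*

**Proof.** We have $a^2=\kappa\psi(a)=\kappa(1+O(\gamma))$, which gives the estimate of $\vartheta(a)$. Let $\varepsilon=30K\gamma$, and consider the interval of all $a'$ with $|\ln(a'/a)|\le|\ln(a_\varepsilon/a)|=O(K\gamma)$. There $\sin\vartheta(a')\le-1/(2K)$. By (5),
$$\frac{d\ln S(a')}{d\ln a'}=-1-4\pi K\gamma\sin\vartheta(a')+O(K\gamma^2)\in(-1,0).$$
So $|S'(a)|<1$, and the iterates of $S$ starting from $a_\varepsilon$ converge geometrically to $a$.

Let $X^0$ be the fixed point from Lemma 4.3(i), and obtain $X^{i+1}$ from $X^i$ by the right hand side of (9). Then $X^1\le X^0$. As (9) reverses order, any two consecutive iterates are ordered. Therefore
$$\mathbb P(X^i\ne X^{i+1})\le|\mathbb EX^i-\mathbb EX^{i+1}|,$$
and this decreases geometrically. So each message is eventually equal to a limit $X$, which has law $\mathcal G(a)$.

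The expected number of children whose offers under $X^i$ and $X$ differ, with one of the two at least $t$, is at most $\lambda q^t\,\mathbb E[q^{X^i}+q^X;\,X^i\ne X]$. This tends to zero, so $X$ satisfies (9). ■

Let $M_v$ be the largest offer that $v$ receives from all its neighbors, and $M_v-g_v$ the second largest, counted with multiplicity. For an edge, put
$$\Delta_{vw}=W_{vw}-X_{v\to w}-X_{w\to v}.$$
This is the offer of $w$ minus the largest other offer at $v$, and it is symmetric in $v$ and $w$. Since $M_v=X_{v\to w}+\Delta_{vw}^+$, we have
$$W_{vw}=M_v+M_w-|\Delta_{vw}|,\qquad|\Delta_{vw}|\ge\max\{g_v,g_w\}.\tag{10}$$
As in [3], we average the two best offers and set
$$u^0_v=M_v-\tfrac12g_v,\qquad u_*=\mathbb Eu^0_v .$$
By (10), $u^0$ satisfies all edge constraints, and $vw$ is tight if and only if $|\Delta_{vw}|=g_v=g_w$.

The edges with $\Delta>0$ are tight and form a perfect matching of the vertices with $g>0$. The edges with $\Delta=0$ are tight as well. They form the *core*, a graph on the vertices with $g=0$, where $u^0$ is integer. The remaining half integer values can be rounded without loss:

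**Lemma 5.2** *For each $\eta>0$ there is a $t_0$ such that every regular graph of large degree has an integer cover with $-t_0\le u_v\le\max_eW_e^++t_0$ and $u(V)\le(u_*+\eta)n$, the latter both in expectation and whp.*

**Proof.** We first round on $\mathbb T$. Let the *height* $k(v)$ be the supremum of all $k$ for which there is a path $v=v_0,w_1,v_1,\dots,w_k,v_k$ of tight edges with $\Delta_{v_{i-1}w_i}<0<\Delta_{w_iv_i}$. We claim that all heights are finite.

Root $\mathbb T$ at $v$. Among the children of $w_i$, the vertex $v_i$ makes the strictly largest offer. Among the children of $v_i$, $i\ge1$, the vertex $w_{i+1}$ makes a largest offer, possibly tied. Count the descending paths with such alternating steps, each weighted by $q^X$, where $X$ is the upward message of its first vertex. By the Poisson property, prefixing a strict step or a possibly tied step multiplies the expected count by
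$$\lambda(1-q)\sum_tq^{2t}e^{-aq^t}=q\,|S'(a)|\qquad\text{or}\qquad\lambda(1-q)\sum_tq^{2t}e^{-aq^{t+1}}=q^{-1}|S'(a)|,$$
respectively. The product is $S'(a)^2<1$. There are finitely many choices for $w_1$, so the claim follows.

The value $u^0_v$ is fractional exactly if $g_v$ is odd, and these vertices come in matched pairs. In each pair, round down the vertex of smaller height and round up the other, breaking ties by the marks. A constraint can only fail on a tight edge $vw$ with $\Delta_{vw}<0$ and both ends rounded down. For the partners $v'$ and $w'$, this would give
$$k(v)>k(w')\ge k(w)>k(v')\ge k(v),$$
a contradiction. So we obtain integers $\hat u_v$ that satisfy all edge constraints. By involution invariance, $\mathbb E\hat u_v=u_*$.

Choose $t$ with $\mathbb E\max\{\hat u_v,-t\}<u_*+\eta/2$. Approximate $\max\{\hat u,-t\}$ in $L^1$ by a bounded integer local rule $\tilde u\ge-t$, and set
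$$u_v=\max\big\{\tilde u_v,\ \max_w(W_{vw}-\tilde u_w)\big\}.$$
This local rule satisfies the edge constraints on every graph. We have $u_v-\tilde u_v\le\max_w(W_{vw}+2t)^+$, which has bounded moments. On $\mathbb T$, the difference vanishes unless the approximation fails at $v$ or at a neighbor with $W_{vw}\ge-2t$. So $\mathbb E_{\mathbb T}u<u_*+\eta$ for a close enough approximation, and (2) completes the proof. ■

### 5.2 Matchings and stable sets in the core

The degree of a core vertex is the number $N_0$ of its largest offers. We have
$$\mathbb P(N_0=k)=\sum_te^{-aq^t}\frac{(a(1-q)q^t)^k}{k!},\qquad\text{and we put}\qquad\Phi(\omega)=\sum_{k\ge2}\mathbb P(N_0=k)\,\omega^k .$$
We first study a graph with these degrees whose half-edges are paired uniformly at random:

**Lemma 5.3** *Let $H$ be a random pairing with $(\mathbb P(N_0=k)+o(1))n$ vertices of degree $k$ for each $k\ge2$, with $(\Phi(1)+o(1))n$ vertices, and with $(\Phi'(1)+o(1))n$ half-edges. For each $\zeta>0$ there is a $c_\zeta>0$ such that, with probability at least $1-e^{-c_\zeta n}$ for large $n$,*
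$$\nu(H)\ge\big(\tfrac12\Phi(1)-\zeta\big)n,\qquad\operatorname{stab}(H)\le\big(\tfrac12\Phi(1)-0.6\,\sigma_0\gamma+\zeta\big)n.\tag{11}$$

**Proof.** Switching two edges changes both quantities by at most 2. By Azuma's inequality, it suffices to estimate their expectations. Define
$$J(\omega)=1-\frac{\Phi'(\omega)}{\Phi'(1)},\qquad F(\omega)=(1-\omega)\Phi'(\omega)+\Phi(\omega)+\Phi(J(\omega))-\Phi(1).$$
Bordenave, Lelarge, and Salez [6] determined the matching number of graphs that converge locally to a Galton–Watson tree with a given degree law of finite mean. In our normalization, their formula states that a maximum matching of $H$ misses $(\max_{[0,1]}F+o(1))n$ vertices. Note that
$$F(0)=F(1)=0,\qquad F'(\omega)=\Phi''(\omega)\big(J(J(\omega))-\omega\big).$$

Substitute $\omega=(1-q^s)/(1-q)$ with $s\in[0,1]$. Then
$$\Phi'(\omega)=(1-q)K\big(q^{-s}\psi(aq^s)-\psi(a)\big).$$
Both $d\omega/ds$ and $K\Phi''(\omega)$ equal $1+O(1/K)$. In the coordinate $s$, the map $J$ becomes
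$$s\mapsto1-s-\varphi(s),\qquad\varphi(s)=K\ln\frac{\psi(aq^s)}{\psi(a)} .$$
So $J\circ J$ moves $s$ by $\Psi(s)=\varphi(s)-\varphi(1-s-\varphi(s))$. Since $\vartheta(aq^s)=\vartheta(a)-2\pi s$, formula (5) gives
$$\Psi(s)=-4K\gamma\sigma_0\sin2\pi s+O(K^2\gamma^2),$$
with the same error bound for the derivative.

We have $\Psi(0)=\Psi(1)=0$, and $\sigma_0\ge1/K$ is much larger than $K\gamma$. So $\Psi$ has exactly one further zero $s^*$ in $[0,1]$, and it is negative before $s^*$ and positive after it. This zero corresponds to the fixed point $\omega^*$ of $J$, and $s^*=\frac12+O(K\gamma)$. Hence $F\le0$, which proves the bound on $\nu(H)$. Integration over $[0,s^*]$ also gives
$$F(\omega^*)=-\big(1+O(1/K)\big)\tfrac4\pi\,\sigma_0\gamma\le-1.2\,\sigma_0\gamma.\tag{12}$$

For stable sets, we use the interpolation method of [4, 21] in a short special form. Let $N$ be the number of half-edges and $p=1-\omega^*$. Consider a state with $i$ random pairs and $j$ further random half-edges, each of which independently deletes its vertex with probability $p$. The other $R=N-2i-j$ half-edges are free. Let $A(i,j)$ be the expected stability number, where a loop excludes its vertex.

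Let $f$ be the fraction of free half-edges whose vertex lies in all maximum stable sets. A new edge lowers the stability number exactly if both of its ends are such vertices. Thus
$$A(i+1,j)\le A(i,j)-\mathbb Ef^2+1/R,\qquad A(i,j+1)=A(i,j)-p\,\mathbb Ef .$$
Since $f^2\ge2pf-p^2$, it follows that
$$\tfrac12\big(A(i+1,j)+A(i,j)\big)\le A(i,j+1)+\tfrac12(p^2+1/R).$$

Start at $(0,N-\lceil N^{2/3}\rceil)$, and move from $(i,j+1)$ to $(i+1,j)$ or $(i,j)$ with equal probability until the second coordinate is zero. Then $R$ performs a simple random walk. We stop early if it drops below $\frac12N^{2/3}$, which has probability $o(1)$. The initial value of $A$ is $(\Phi(\omega^*)+o(1))n$, and completing the pairing can only lower $A$. So
$$\mathbb E\operatorname{stab}(H)\le\big(\Phi(\omega^*)+\tfrac12\Phi'(1)p^2+o(1)\big)n=\tfrac12\big(\Phi(1)+F(\omega^*)+o(1)\big)n,$$
and (12) applies. ■

### 5.3 Lower bounds on complete graphs

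The core of an actual instance need not be a uniformly random pairing. However, the expected number of approximate solutions of (9) with the statistics of $\mathbb T$ grows at an arbitrarily small exponential rate. This suffices to transfer Lemma 5.3:

**Proposition 5.4** *Let $G$ be complete and $\eta>0$. Whp every cover satisfies $u(V)\ge(u_*-\eta)n$, and every cover in $(\frac12+\mathbb Z)^V$ satisfies $u(V)\ge(u_*+0.6\,\sigma_0\gamma-\eta)n$.*

**Proof.** Fix a small $\zeta>0$ and then a large integer $D$.

*Stars.* The *star* of a vertex of $\mathbb T$ is $s=(M;N_0,\dots,N_D)$, where $N_j$ counts the offers equal to $M-j$. It has probability
$$\mu(s)=\exp(-aq^{M-D})\prod_{j=0}^D\frac{\big(a(1-q)q^{M-j}\big)^{N_j}}{N_j!}.\tag{13}$$
The star determines the values $\Delta$ of the incident edges with $|\Delta|\le D$. We call these its *half-edges* of *type* $\Delta$. Every offer counted in $s$ is a half-edge, except for the single offer of a star with $g>D$. A half-edge of type $\Delta$ carries the offer $M-\frac12|\Delta|+\frac12\Delta$.

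Since $S(a)=a$, we have $\mathbb Eq^M=a/\lambda$. By the Poisson property, the expected number of edges at a vertex with a given value $\Delta\in\mathbb Z$ is
$$m_\Delta=a(1-q)q^\Delta\,\mathbb Eq^M=a^2(1-q)q^\Delta/\lambda.\tag{14}$$

*Certificates.* Let $\eta_n\to0$. A *certificate* consists of a set $V_0\subseteq V$, a star for each $v\in V_0$, and a simple graph on $V_0$ whose edges join half-edges of equal type. Half-edges of the same type at the same vertex are not distinguished. We require that each star $s$ occurs at most $n\mu(s)$ times, that $|V\setminus V_0|\le\eta_nn$, and that at most $\eta_nn$ half-edges are unused. The certificate is *valid* if

- $W_{vw}=M_v+M_w-|\Delta|$ for each of its edges $vw$ of type $\Delta$, and
- $W_{vw}<M_v+M_w-D$ for all other pairs in $V_0$.

If $\eta_n\to0$ slowly enough, a valid certificate exists whp. Indeed, by (10), both conditions hold on $\mathbb T$. Choose a finite set of stars that carries almost all vertices and half-edges. Approximate the star of a vertex, together with the edges that carry its half-edges, by a local rule. Discard the vertices with other stars, and those at which an edge violates a condition. Only edges whose weight is above a fixed constant can do so. By (2), the numbers of discarded vertices and unused half-edges are whp arbitrarily small multiples of $n$. The same holds after discarding surplus copies of each star. A diagonal argument gives $\eta_n$.

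*Counting.* The *core* of a certificate is its graph of type 0 on the vertices with $N_0\ge2$. Call the certificate *bad* if its core violates (11). We bound the expected number of valid bad certificates.

All star statistics below are integrable under $\mu$, and the empirical law of the stars is dominated by $\mu$. So their averages converge to their means, and omitting $o(n)$ half-edges has effect $o(n)$, uniformly over all certificates. There are $e^{o(n)}$ choices for $V_0$ and for the unused half-edges. The remaining factors are as follows.

- Each assignment of stars has $\prod_v\mu(s_v)\ge\exp(n\,\mathbb E\ln\mu)$. So there are at most $\exp(-n\,\mathbb E\ln\mu)$ assignments.
- With $k_\Delta=(\frac12m_\Delta+o(1))n$ edges of type $\Delta$, there are $e^{o(n)}\prod_\Delta(2k_\Delta/e)^{k_\Delta}$ pairings. Each certificate arises from $\exp(n\,\mathbb E\sum_j\ln N_j!+o(n))$ of them. By Lemma 5.3, at most a fraction $e^{-c_\zeta n}$ of the pairings is bad.
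- A given certificate is valid with probability at most
$$\exp\Big(-\tfrac12\lambda q^{-D}(\mathbb Eq^M)^2n+o(n)\Big)\prod_{vw}\frac{\lambda(1-q)q^{M_v+M_w-|\Delta|}}{n-1},$$
where the product runs over its edges.

The powers of $n$ cancel, and so do the factorials from (13). By (14), the contribution of a half-edge of type $\Delta$ to the logarithm of the product is
$$-\ln\Big(a(1-q)q^{M-\frac12|\Delta|+\frac12\Delta}\Big)+\tfrac12\ln\frac{m_\Delta\lambda(1-q)}e+\big(M-\tfrac12|\Delta|\big)\ln q=-\tfrac12 .$$
The two exponential factors contribute, per vertex,
$$aq^{-D}\mathbb Eq^M-\tfrac12\lambda q^{-D}(\mathbb Eq^M)^2=\tfrac12\sum_{\Delta\ge-D}m_\Delta .$$
So the expected number of valid bad certificates is at most $\exp\big((\Sigma_D-c_\zeta+o(1))n\big)$, where
$$\Sigma_D=\tfrac12\sum_{\Delta>D}m_\Delta-\mathbb E\big[\ln\big(a(1-q)q^M\big);\ g>D\big].$$
As $D\to\infty$, we have $\Sigma_D\to0$, whereas $c_\zeta$ does not depend on $D$. Hence, for large $D$, there is whp a valid certificate whose core $H$ satisfies (11).

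*Conclusion.* Take the edges of positive type together with a maximum matching of $H$. This matching misses at most $\zeta'n$ vertices, where $\zeta'=\mathbb P(g>D)+3\zeta$. Each of its edges has $W_{vw}=u^0_v+u^0_w$, with $u^0$ read off from the stars. So its weight is at least $(u_*-\eta/3)n$ if $\zeta'$ is small. This is a lower bound for the sum of any cover $u$ over the matched vertices.

Now let $u\in(\frac12+\mathbb Z)^V$. On $H$, the vector $u^0$ is integer and all edges are tight. So the vertices of $H$ with $u_v<u^0_v$ form a stable set. Every matching edge of $H$ that avoids this set has $u_v+u_w\ge W_{vw}+1$. Thus the bound improves by $\nu(H)-\operatorname{stab}(H)\ge(0.6\,\sigma_0\gamma-2\zeta)n$.

It remains to treat the unmatched vertices. For an integer $0\le t\le\ell$, the vertices with $u_v<-t$ span no edge of weight at least $-2t$. Such edges occur independently with probability $p_t=\min\{1,\lambda q^{-2t}/d\}$. A union bound over all vertex sets shows that, whp, every cover has for all these $t$ at most $2+2\sqrt{n/p_t}\le Cnq^t$ entries below $-t$. So the unmatched vertices contribute at least $-n\sum_{t\ge0}\min\{\zeta',Cq^t\}$. This is at least $-\eta n/3$ for small $\zeta'$. ■

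### 5.4 The two parities

**Proof of Theorem 1.2(ii).** Here $h$ is an integer, and Lemma 5.2 gives $\mathbb E\tau_{IP}\le(u_*+o(1))n$. We transfer the matching lower bound from complete graphs to all regular graphs.

Apply Lemma 4.2 with constant floors $-t$, where $t>0$. On the complete graph of degree $d$, we have $\tau^L_{LP}\ge\max\{\tau_{LP},-tn\}$ for large $d$. So, by Proposition 5.4, the local rule satisfies
$$\mathbb E[W^Ty-t\,r(V)]\ge(u_*-\eta-o(1))n .$$
By (2), the same inequality holds on every $d$-regular graph. Moreover,
$$\mathbb E\,W^Ty\le\sum_v\mathbb E\max_wW^+_{vw}\le\lambda Kn .$$
Hence $\mathbb E_{\mathbb T}r\to0$ as $t\to\infty$. Lemma 4.1 now gives $\mathbb E\tau_{LP}\ge(u_*-o(1))n$, since $\eta$ is arbitrary. ■

**Proof of Theorem 1.3.** Here $h\in\frac12+\mathbb Z$ and $\sigma_0=\sigma$. By Proposition 5.4, whp
$$z_{IP}\le(h-u_*-0.6\,\sigma\gamma+\eta)n .$$
Take the cover $u$ from Lemma 5.2, and add $\eta$ to all entries. Add a further 1 at each vertex that lies on a cycle of length at most $1/\eta$ with all weights at least $-2t_0$. Whp there are $o(n)$ such vertices.

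Every cycle now has total slack at least 1: it is longer than $1/\eta$, or it contains an edge of weight below $-2t_0$, or it contains a vertex that was raised by 1. So $x=h-u$ satisfies all cycle inequalities. It also satisfies the vertex bounds whp, since $\max_eW_e^+\le h-\ell$ and $\ell\to\infty$. Hence $z_{cyc}\ge(h-u_*-3\eta)n$ whp. We choose $\eta=\gamma/(50K)$. ■

## 6 Concluding remarks

In the worst case, stable multi-sets are as hard as stable sets. Under noise on the edge bounds, the two behave very differently, because a difficult stable set instance can only appear through many simultaneous ties in the dual. With unit weights, noise of order $\sqrt n$ removes on every graph the ties that the cycle inequalities cannot handle. In the uniform model with large degree, noise of constant size already reduces the gap to an exponentially small fraction of $n$. There the effect is due to the noise alone, and on complete graphs the cycle inequalities do not remove the linear gap that remains.

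Our results do not cover the experiments of [19] literally, since these use bounded uniform noise and many irregular graphs. Theorem 1.1 needs a smooth lower tail, and Theorems 1.2 and 1.3 need the uniform model. We also leave open the windows $|\sigma|<1/K$ and the polynomial factor in $K$ between the upper and the lower bound. Finally, it would be interesting to know whether, for $\sigma\le-1/K$, the cycle inequalities close the sublinear gap on complete graphs entirely.
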